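\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\FW}{\textnormal{\texttt{FW}}}
\newcommand{\AFW}{\textnormal{\texttt{AFW}}}
\newcommand{\BPFW}{\textnormal{\texttt{BPFW}}}
\newcommand{\PM}{\textnormal{\texttt{PM}}}
\newcommand{\IRR}{\textnormal{\texttt{IRR}}}
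\newcommand{\SPM}{\textnormal{\texttt{SPM}}}
\newcommand{\SP}{\textnormal{\texttt{SP}}}
\newcommand{\CA}{\textnormal{\texttt{CA}}}
\newcommand{\CCU}{\textnormal{\texttt{CCU}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}

\title{Simultaneous Pivoting: Frank-Wolfe Algorithms\\ with Active Set Size Control at Nearly Linear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose the simultaneous pivoting meta algorithm (\SPM), which controls the active sets of Frank-Wolfe variants over a compact convex set $\cC\subseteq\R^n$. The pivoting meta algorithm of Wirth, Besan\c{c}on, and Pokutta keeps at most $d=\dim(\cC)+1$ active vertices and solves a linear system for each vertex that enters. \SPM{} instead expels an inverse-polylogarithmic fraction of all active vertices using polylogarithmically many linear systems. For any $\delta\in(0,1]$, it keeps at most $(1+\delta)d$ active vertices in every iteration, represents the iterates exactly, and preserves the same convergence guarantees. If vertices have at most $n_v$ nonzero entries, its expected amortized overhead is $d\,n_v\,(\delta^{-1}\log d)^{O(1)}$ arithmetic operations per iteration. For fixed $\delta$, this is the cost of reading a full active set once, up to logarithmic factors, and the workspace is nearly linear. Earlier bounds on the overhead are quadratic in $n$, or about $n^{1.5}$ with fast matrix multiplication, even for $n_v=O(1)$. For the exact size bound $d$, we obtain overhead and workspace $\tO(n^{1.5}\sqrt{n_v})$, and we show that nearly linear overhead would allow sparse matrices to be inverted in nearly quadratic time.
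\end{abstract}

\section{Introduction}

This paper concerns first-order methods for the problem
\begin{equation}\label{eq:opt}\tag{OPT}
\min_{x\in\cC} f(x),
\end{equation}
in which $f$ is smooth and convex and $\cC\subseteq\R^n$ is compact and convex. We call the extreme points of $\cC$ \emph{vertices} and denote their set by $\cV$. The \emph{Frank-Wolfe algorithm} (\FW) \citep{fw} solves \eqref{eq:opt} by repeatedly moving towards a vertex that minimizes the linearized objective. Its iterates are therefore convex combinations of vertices, and the vertices with positive weight form the \emph{active set}. The \emph{away-step} variant (\AFW) \citep{lj} and the \emph{blended pairwise} variant (\BPFW) \citep{tsuji} search the active set for vertices whose weight should be lowered. This gives them linear rates for strongly convex objectives over polytopes.

Left alone, the active set can gain a vertex in every iteration, although a classical result says that few vertices are ever needed.

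\begin{theorem}[\citealp{cara}]
Every point of a compact convex set $\cC$ lies in the convex hull of at most $\dim(\cC)+1$ of its vertices.
\end{theorem}

The \emph{incremental representation reduction algorithm} (\IRR) of \citet{beck} keeps at most $n+1$ vertices active with $O(n^2)$ operations per iteration. \citet{wbp} introduced the \emph{pivoting meta algorithm} (\PM), which applies to any method that adds at most one vertex per iteration. Their main result (Theorem~4.2, refined in Corollary~5.2) is that \PM{} keeps at most $\dim(\cC)+1$ vertices active and preserves every guarantee that is independent of the chosen convex combination.

\PM{} is aimed at feasible regions whose vertices have a small number $n_v$ of nonzero entries. A full active set then occupies $O(n\,n_v)$ words, and \AFW{} searches it with $O(n\,n_v)$ operations. Controlling its size costs much more. \PM{} solves a linear system of order $n+2$ for every new vertex, and the factors of a sparse matrix can be dense. We show that this gap disappears, up to logarithmic factors, once the active set may exceed the Carath\'eodory bound by an arbitrarily small fraction.

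\subsection{Contributions}

We introduce the \emph{simultaneous pivoting meta algorithm} (\SPM), Algorithm~\ref{alg:spm}. Write $d=\dim(\cC)+1$.

\paragraph{Active set reduction at nearly linear cost.}
Our main result, Theorem~\ref{thm:spm}, covers the same algorithms as \PM{} and preserves the same properties. It bounds the active set by $(1+\delta)d$ in every iteration, at an expected amortized overhead of $O(d\,n_v\,\delta^{-12}\log^7 d)$ operations. For example, if $n_v=n^{o(1)}$, a size of $(1+o(1))d$ can be maintained with overhead and workspace $n^{1+o(1)}$. No condition number enters the bounds, no general position is assumed, and no fast matrix multiplication is used. The new ingredient is Proposition~\ref{prop:sp}, which performs almost linearly many exact pivots at once.

\paragraph{The exact Carath\'eodory bound.}
Theorem~\ref{thm:exact} keeps the bound $d$ itself with worst-case overhead and workspace $\tO(n^{1.5}\sqrt{n_v})$. This part combines known tools from sparse linear algebra with a pivot rule that never makes the basis denser. Proposition~\ref{prop:barrier} explains the role of $\delta$: the overhead of \SPM{} together with the exact bound would give a nearly quadratic algorithm for inverting sparse matrices.

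\paragraph{Active set identification.}
Our size bounds refer to the dimension spanned by the current active set. Once the iterates enter a face, both the size and the overhead of \SPM{} are governed by the dimension of that face (Corollary~\ref{cor:face}).

\medskip
Proofs are collected in Appendix~\ref{sec:proofs}. The results are operation counts in exact arithmetic, and Appendix~\ref{sec:aspects} discusses their limitations.

\section{Preliminaries}

Let $[m]=\{1,\dots,m\}$, let $e_j$ be the $j$th unit vector, and let $\ones$ be the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We write $Y_{I,J}$ for the submatrix with rows $I$ and columns $J$, where a colon selects all indices. A \emph{random sign vector} has independent entries that are uniform on $\{-1,1\}$. The notation $\tO$ hides polylogarithmic factors in $n$.

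For $s\in\R^n$, let $\bar s=(s^\top,1)^\top\in\R^{n+1}$. The \emph{rank} and the \emph{excess} of a finite nonempty set $\cS\subseteq\cV$ are
\[
\rank(\cS)=\dim(\aff(\cS))+1\le d,\qquad \exc(\cS)=|\cS|-\rank(\cS).
\]
They are the rank and the kernel dimension of the matrix with columns $\bar s$, $s\in\cS$.

We use the real RAM model, with square roots, logarithms, and uniform and Gaussian samples at unit cost. Statements about our algorithms hold with probability one unless they refer to an expectation. Every vertex encountered is given as a list of at most $n_v$ nonzero entries, where $1\le n_v\le n$.

\begin{lemma}[Krylov solvers]\label{lem:cg}
Let $B\in\R^{m\times m}$ be symmetric positive semidefinite, and suppose that multiplying it by a vector costs $Z\ge m$ operations. Each of the following can be computed with $O(mZ)$ operations and $O(m)$ additional words:
\begin{enumerate}
\item the minimum-norm solution of $Bx=y$, for any $y$ in the range of $B$;
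\item the rank of $B$.
\end{enumerate}
\end{lemma}

The first part is the conjugate gradient method \citep{hs}. The second uses random diagonal scaling, as in \citet{ek}.

\section{Amenable algorithms}

We adopt two notions from \citet[Section~3]{wbp}. A \emph{representation} of $x\in\cC$ is a pair $(\alpha,\cS)$, where $\cS\subseteq\cV$ is finite and $\alpha\in\R^{\cS}_{>0}$ satisfies $\sum_{s\in\cS}\alpha_s\bar s=\bar x$.

\begin{definition}[Carath\'eodory-amenable algorithm]
A \emph{convex-combination update} (\CCU) takes a point with a representation $(\alpha,\cS)$ and returns a point with a representation $(\beta,\cT)$ such that $|\cT\setminus\cS|\le1$. A \emph{Carath\'eodory-amenable algorithm} (\CA) starts at a vertex and performs one \CCU{} per iteration.
\end{definition}

\begin{definition}[Convex-combination-agnostic property]\label{def:cca}
A property of a \CA{} is \emph{convex-combination-agnostic} if it remains true when, after each \CCU, the pair $(\beta,\cT)$ is exchanged for an arbitrary representation $(\alpha,\cS)$ of the same point with $\cS\subseteq\cT$.
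\end{definition}

\FW, \AFW, and \BPFW{} are \CA s. Their $O(1/t)$ rates, and the linear rates of the latter two, are convex-combination-agnostic \citep[Theorems~3.2--3.4]{wbp}.

We allow each \CCU{} to depend on the whole history, including earlier random choices of the meta algorithm. It returns the updated list of weights and the new vertex, if there is one. The \emph{overhead} of a meta algorithm is the number of operations performed outside the \CCU s. Its \emph{workspace} is the number of words it stores besides the current representation.

\section{The simultaneous pivoting meta algorithm}

\SPM, presented in Algorithm~\ref{alg:spm}, counts the vertices that the \CA{} inserts or drops. When they amount to a $\delta/4$ fraction of the active set, it computes the excess with Lemma~\ref{lem:cg}. It then applies the \emph{simultaneous pivot} (\SP), Algorithm~\ref{alg:sp}, until the excess is small.

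\begin{algorithm}[t]
\caption{Simultaneous pivoting meta algorithm (\SPM)}\label{alg:spm}
\KwIn{$x^{(0)}\in\cV$ and $\delta\in(0,1]$.}
\KwOut{$x^{(T)}\in\cC$ and a representation $(\alpha^{(T)},\cS^{(T)})$ of it.}
$\cS^{(0)}\gets\{x^{(0)}\}$, $\alpha^{(0)}\gets1$, $m_0\gets1$, $u\gets0$\;
\For{$t=0,\dots,T-1$}{
$(\beta^{(t+1)},\cT^{(t+1)},x^{(t+1)})\gets\CCU(\alpha^{(t)},\cS^{(t)},x^{(t)})$\;
$(\alpha,\cS)\gets(\beta^{(t+1)},\cT^{(t+1)})$, \ $u\gets u+|\cT^{(t+1)}\setminus\cS^{(t)}|+|\cS^{(t)}\setminus\cT^{(t+1)}|$\;
\If{$u>\delta m_0/4$}{
\lWhile{$\exc(\cS)>\delta|\cS|/4$}{$(\alpha,\cS)\gets\SP(\alpha,\cS)$}
$m_0\gets|\cS|$, $u\gets0$\;}
$(\alpha^{(t+1)},\cS^{(t+1)})\gets(\alpha,\cS)$\;}
\end{algorithm}

To describe \SP, let $\cS=\{s_1,\dots,s_m\}$ have positive excess, so that $m\ge2$. Let $P\in\R^{m\times m}$ be the orthogonal projector onto the kernel of
\[
A=(\alpha_1\bar s_1,\dots,\alpha_m\bar s_m).
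\]
For a sufficiently small absolute constant $a\in(0,1/40]$, set
\begin{equation}\label{eq:par}
\varepsilon=\frac{\exc(\cS)}{m},\quad
\lambda=4\sqrt{\ln m},\quad
\theta=\frac{a\varepsilon}{\lambda^2},\quad
p=\frac{(\varepsilon\theta)^4}{4},\quad
q=\Big\lceil\frac{\lambda^2}{\theta^2}\Big\rceil .
\end{equation}

The weights $\alpha_iz_i$ describe the same point whenever $z\ge0$ and $z-\ones\in\ker A$. An ordinary pivot follows one kernel direction until an entry of $z$ vanishes. \SP{} follows many columns $j$ of $P$ at once, sampled sparsely enough that they interact only weakly. It guesses a leaving vertex $\pi(j)$ for each of them. It then adjusts the directions so that each cancels the weight of its own leaving vertex and leaves the other leaving vertices untouched.

Weak interaction does not by itself keep $z$ nonnegative. Two vertices can be almost tied in a ratio test, and then an arbitrarily small interaction pushes one of them below zero. This is the purpose of the Gaussian shift in Line~\ref{l:shift}. The shift separates two competing vertices by an amount proportional to the norm of a certain vector, and the interaction is carried by the few sampled coordinates of that same vector. Separation therefore beats interaction however small the vector is. Lines~\ref{l:probe}--\ref{l:test} discard the directions for which the guess or the separation failed.

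\begin{algorithm}[t]
\caption{Simultaneous pivot (\SP). All random choices are independent.}\label{alg:sp}
\KwIn{A representation $(\alpha,\cS)$ with $\exc(\cS)>0$. Parameters are as in \eqref{eq:par}.}
\KwOut{The vertices $s_i$ with $z_i>0$ and their weights $\alpha_iz_i$.}
Draw a standard Gaussian $g\in\R^m$ and set $c\gets\ones+Pg/(2\lambda)$\label{l:shift}\;
Draw random sign vectors $\xi_1,\dots,\xi_q\in\R^m$ and let $\widehat P=q^{-1}\sum_k(P\xi_k)\xi_k^\top$\label{l:sketch}\;
$\mu_j\gets\max_i|\widehat P_{ij}|$ for $j\in[m]$, \ $G\gets\{j:\mu_j\ge\varepsilon/4\}$\;
$N_j\gets\{i:|\widehat P_{ij}|\ge2\theta\}$ and $K_j\gets\{i:|\widehat P_{ij}|\ge\mu_j/8\}$ for $j\in G$. As soon as some $|N_j|$ exceeds $\theta^{-2}$, go to Line~\ref{l:fallback}\label{l:sets}\;
For each $j\in G$, draw $\pi(j)$ uniformly from $K_j$ and put $j$ into $R_0$ with probability $p$\;
$R\gets\{j\in R_0: N_j\cap N_l=\emptyset\text{ for all }l\in R_0\setminus\{j\}\}$\;
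Let $M=(P_{\pi(j),l})_{j,l\in R}$, \ $W=M^{-1}\diag(c_{\pi(j)})_{j\in R}$, \ $F=P_{:,R}W$\;
Draw $\lceil2\lambda^2\rceil$ random sign vectors $\zeta_k\in\R^R$. For $j\in R$ and $i\in K_j$, set $X_{ik}\gets(\zeta_k)_j(F\zeta_k)_i$\label{l:probe}\;
$Y_i\gets\max_k|X_{ik}|+\lambda(\max_kX_{ik}-\min_kX_{ik})$ for these $i$\;
$R'\gets\{j\in R: Y_i\le c_i\text{ for all }i\in K_j\}$\label{l:test}\;
Draw a random sign vector $\sigma\in\R^m$ and set $z\gets c+\sum_{j\in R'}\sigma_jF_{:,j}$\label{l:cand}\;
\lIf{$Az=A\ones$ \textnormal{and} $\min_iz_i=0$}{stop\label{l:check}}
$z\gets\ones-Pg/\min_i(Pg)_i$ \quad(ordinary pivot)\label{l:fallback}\;
\end{algorithm}

The matrices $P$, $\widehat P$, $M$, $W$, and $F$ are never stored. Products with $P$ and $F$ are obtained from linear systems. If $M$ is singular, we use whatever the solver returns, since Line~\ref{l:check} checks the result.

\begin{proposition}[Properties of \SP]\label{prop:sp}
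Let $(\alpha,\cS)$ be a representation of $x$ with $m=|\cS|$ and $\varepsilon=\exc(\cS)/m>0$, and let $(\alpha',\cS')=\SP(\alpha,\cS)$. Then:
\begin{enumerate}
\item $(\alpha',\cS')$ is a representation of $x$, $\cS'\subseteq\cS$, and $\exc(\cS')\le\exc(\cS)-1$.
\item \SP{} solves $O(\varepsilon^{-2}\log^3m)$ linear systems of order at most $3m$. In total, it uses $O(m^2n_v\,\varepsilon^{-2}\log^3m)$ operations and workspace $O(n+m\,\varepsilon^{-2}\log^3m)$.
\item $\E[\exc(\cS)-\exc(\cS')]=\Omega(\varepsilon^{10}m/\log^4m)$.
\end{enumerate}
\end{proposition}

Amortizing Proposition~\ref{prop:sp} over the iterations gives our main result.

\begin{theorem}[Properties of \SPM]\label{thm:spm}
Let $\cC\subseteq\R^n$ be compact and convex, let $d=\dim(\cC)+1$, and let $\delta\in(0,1]$. For any \CA{} modified with \SPM{} and run for $T$ iterations, the following hold:
\begin{enumerate}
\item For all $t\in[T]$, the pair $(\alpha^{(t)},\cS^{(t)})$ is a representation of $x^{(t)}$ and $\cS^{(t)}\subseteq\cT^{(t)}$.
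\item For all $t\in\{0,\dots,T\}$, we have $|\cS^{(t)}|\le(1+\delta)\rank(\cS^{(t)})\le(1+\delta)d$.
\item The expected total overhead is $O\big(n+T\,d\,n_v\,\delta^{-12}\log^7(2d)\big)$.
\item The workspace is $O\big(n+d\,\delta^{-2}\log^3(2d)\big)$.
\end{enumerate}
In particular, \SPM{} preserves all convex-combination-agnostic properties of the \CA.
\end{theorem}

If the final output must have at most $d$ vertices, at most $\delta d$ ordinary pivots achieve this. By Lemma~\ref{lem:cg}, they add a one-time cost of $O(d^3n_v)$ within the same workspace.

\subsection{The exact Carath\'eodory bound}

Without slack, pivots cannot be postponed. Time and workspace can nevertheless be made subquadratic together.

\begin{theorem}[Pivoting without slack]\label{thm:exact}
There is a meta algorithm that, for any \CA, has Property~1 of Theorem~\ref{thm:spm} and guarantees $|\cS^{(t)}|=\rank(\cS^{(t)})\le d$ for all $t$. Its overhead in every iteration and its workspace are $\tO(n^{3/2}n_v^{1/2})$.
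\end{theorem}

Lowering this overhead to that of \SPM{} would have consequences outside optimization.

\begin{proposition}[Exact size control inverts matrices]\label{prop:barrier}
Suppose that a meta algorithm has Property~1 of Theorem~\ref{thm:spm} and guarantees $|\cS^{(t)}|\le n+1$ for every \CA{} on the Euclidean unit ball. Suppose that its expected overhead over $3n$ iterations is at most $\tau$ whenever the vertices encountered have at most $n_v$ nonzero entries. Then every invertible $n\times n$ matrix with at most $n_v$ nonzero entries per column can be inverted with $\tau+O(n^2)$ expected operations.
\end{proposition}

An overhead of $\tO(n\,n_v)$ per iteration would thus invert matrices with $O(1)$ nonzero entries per column in $\tO(n^2)$ operations. We know of no such algorithm. For comparison, \citet{eggsv} use $\tO(n^{3-1/(\omega-1)})$ operations, where $\omega$ is the exponent of matrix multiplication.

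\subsection{Comparison to PM and IRR}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Active set & Overhead per iteration & Workspace\\
\midrule
\IRR & $n+1$ & $O(n^2)$ & $O(n^2)$\\
\PM{} with rank-one updates & $d$ & $O(n^2)$ & $O(n^2)$\\
Pivoting with a dynamic inverse & $d$ & about $n^{1.5}$ & $O(n^2)$\\
Theorem~\ref{thm:exact} & $d$ & $\tO(n^{1.5})$ & $\tO(n^{1.5})$\\
\SPM{} (Theorem~\ref{thm:spm}) & $(1+\delta)d$ & $\tO(n)$, expected amortized & $\tO(n)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for $n_v=O(1)$ and fixed $\delta>0$.}\label{tab}
\end{table}

Table~\ref{tab} summarizes the comparison. \citet{wbp} note that \PM{} needs little workspace as long as its matrix stays sparse. This is not guaranteed, because \PM{} adds columns to one another and because factorization causes fill-in. The variant of \IRR{} by \citet{gutman} and the streaming method of \citet{belik} also use $O(n^2)$ operations per vertex and $O(n^2)$ words.

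Fast matrix multiplication lowers the cost of a pivot to $O(n^{1.529})$ \citep{brand}, using the dynamic inverse of \citet{sank}; see \citet{bm} for the offline problem. A recent preprint reports exponent $1.49987$ for the underlying data structure \citep{dyn}. These methods store a dense matrix. The gain of Theorem~\ref{thm:exact} over them lies in the workspace and in avoiding fast matrix multiplication, whereas Theorem~\ref{thm:spm} is also polynomially faster.

Slack alone does not explain the gain. Even a single dense factorization every $\Theta(n)$ iterations costs $n^{\omega-1}$ per iteration and $n^2$ words. The recombination methods of \citet{ll} and \citet{mjf} reduce large instances to instances with $O(n)$ points, which is the regime that \SP{} addresses.

Several ingredients of \SP{} have precedents. Removing many weights with one signed perturbation is the principle behind discrepancy-based sparsification \citep{rr,jrt}, which approximates a sum of matrices spectrally. Line~\ref{l:sketch} is random probing as in \citet{bks}. The conditioning of $M$ follows from the decoupling argument for random submatrices \citep{bt,tropp08}.

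\section{Active set identification results}

Property~2 of Theorem~\ref{thm:spm} involves the rank of the current active set. \SPM{} therefore benefits when the iterates enter a low-dimensional face, without being told that this has happened. The following is the counterpart of \citet[Theorem~5.1]{wbp}, with an additional bound on the overhead.

\begin{corollary}[Active set identification with \SPM]\label{cor:face}
In the setting of Theorem~\ref{thm:spm}, let $\cC^*$ be a face of $\cC$ and let $d^*=\dim(\cC^*)+1$. Whenever $x^{(t)}\in\cC^*$, we have $|\cS^{(t)}|\le(1+\delta)d^*$. If there is a fixed $t_0$ such that $x^{(t)}\in\cC^*$ for all $t\ge t_0$ with probability one, then the expected overhead after iteration $t_0$ is
\[
O\big((T-t_0+d^*)\,d^*n_v\,\delta^{-12}\log^7(2d^*)\big).
\]
\end{corollary}

Conditions under which \AFW{} and \BPFW{} enter the optimal face of a polytope in finite time are studied by \citet{bomze} and \citet{wbp}.

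\appendix

\section{Missing proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cg}]
Started at zero, the conjugate gradient method reaches the minimum-norm solution after exactly $\dim\operatorname{span}\{y,By,B^2y,\dots\}\le m$ steps. It stores $O(1)$ vectors, and each step costs $O(Z)$. This proves the first part.

Let $r=\rank(B)$. For diagonal $D$, the characteristic polynomial of $DBD$ is $t^{m-r}\chi_D(t)$, where $\chi_D$ is monic of degree $r$ and its coefficients are polynomials in $D$. We claim that the discriminant of $\chi_D$ is not identically zero. Choose $r$ indices on which $B$ is positive definite. Starting from $D=0$, give these diagonal entries nonzero values one after another. Each step raises the rank of $DBD$ by one. By continuity, the positive eigenvalues stay distinct if the new value is small enough. This proves the claim.

Hence, for Gaussian diagonal entries, $DBD$ has $r$ distinct positive eigenvalues almost surely. For a Gaussian vector $g$, the vector $y=DBDg$ almost surely has a nonzero component along each of the corresponding eigenvectors. The conjugate gradient method for $DBDx=y$ then takes exactly $r$ steps.
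\end{proof}

The next proof uses two concentration bounds, with $\lambda=4\sqrt{\ln m}$. First, for a fixed vector $y$ and a random sign vector or standard Gaussian vector $\xi$,
\begin{equation}\label{eq:hoef}
\Pr\big[|\langle y,\xi\rangle|>\lambda\|y\|\big]\le2e^{-\lambda^2/2}=2m^{-8}.
\end{equation}
Second, let $V$ be a fixed matrix with at most $m$ rows whose columns have norm at most $b$. Let $I$ contain each column index independently with probability $p$. The matrix Chernoff inequality \citep[Theorem~1.1]{tropp12} gives $\Pr[\|V_{:,I}\|^2\ge t]\le m\,(ep\|V\|^2/t)^{t/b^2}$ for $t\ge p\|V\|^2$. Since $e/8<1/e$, it follows that
\begin{equation}\label{eq:samp}
\Pr\big[\|V_{:,I}\|^2>8p\|V\|^2+\lambda^2b^2\big]\le m^{-15}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sp}]
We first prove Properties~1 and~2, and then prove Property~3 in seven steps.

\medskip\noindent\emph{Property 1.}
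The vector $w=Pg$ lies in $\ker A$ and is almost surely nonzero. The last row of $A$ gives $\sum_i\alpha_iw_i=0$, so $w$ has a negative entry. Thus the vector $z$ of Line~\ref{l:fallback} satisfies $Az=A\ones=\bar x$ and $\min_iz_i=0$. A vector accepted in Line~\ref{l:check} satisfies the same conditions. In both cases, the output is a representation of $x$. Rescaling columns does not change the kernel dimension, so
\begin{equation}\label{eq:exc}
\exc(\cS')=\dim\{y\in\ker A: y_i=0\text{ whenever }z_i=0\}.
\end{equation}
This subspace does not contain $z-\ones\in\ker A$. Hence the excess drops by at least one.

\medskip\noindent\emph{Property 2.}
A product with $B=A^\top A$ costs $O(mn_v)$ operations. It uses a scratch array of length $n+1$, which is allocated once and whose touched entries are reset afterwards. We have $Py=y-y'$, where $y'$ is the minimum-norm solution of $By'=By$.

Let $J\in\R^{m\times R}$ have the columns $e_j$, $j\in R$. To compute $F\zeta$, we solve
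\[
w+Bv=Jy,\qquad Bw=0,\qquad w_{\pi(j)}=c_{\pi(j)}\zeta_j\quad(j\in R)
\]
for $(w,v,y)$. The first two equations are solvable in $v$ exactly when $w=PJy$. If $M$ is invertible, the system is therefore consistent, and every solution has $y=W\zeta$ and $w=F\zeta$. Its order is at most $3m$, and we apply Lemma~\ref{lem:cg} to its normal equations.

Each product with $P$ or $F$ thus costs $O(m^2n_v)$. There are $O(q)=O(\varepsilon^{-2}\log^3m)$ of them. We store the vectors $\xi_k$ and $P\xi_k$ and generate $\widehat P$ one column at a time, which takes $O(m^2q)$ operations and $O(mq)$ words. Since $\lambda^2\ge11$, we have $\theta\le\varepsilon/400$, and so $K_j\subseteq N_j$ for $j\in G$. By Line~\ref{l:sets}, the sets $N_j$ occupy $O(m\theta^{-2})$ words. We find $R$ by counting, for each $i$, the sets $N_j$ with $j\in R_0$ that contain $i$. The remaining lines fit within the same bounds.

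\medskip\noindent\emph{Property 3.}
Call an event \emph{typical} if it fails with probability $O(m^{-2})$. We will use finitely many typical events and require finitely many times that $a$ be small. In Steps~1--6, the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $a$. Recall that $P$ is symmetric, that $\|Pe_j\|^2=P_{jj}\le1$, and that $\operatorname{tr}P=\varepsilon m\ge1$.

\medskip\noindent\emph{Step 1: The large entries of $P$.}
We have
\[
\widehat P_{ij}-P_{ij}=q^{-1}\sum_k\sum_{l\ne j}P_{il}(\xi_k)_l(\xi_k)_j .
\]
This is a combination of independent signs whose coefficient vector has norm at most $q^{-1/2}\le\theta/\lambda$. By \eqref{eq:hoef}, with probability at least $1-2m^{-6}$, all entries satisfy $|\widehat P_{ij}-P_{ij}|\le\theta$. From now on, we condition on such a matrix $\widehat P$.

For $j\in G$ we have $\theta\le\mu_j/100$. Therefore
\begin{equation}\label{eq:entries}
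|P_{ij}|\le1.01\mu_j\ \ (i\in[m]),\qquad
|P_{ij}|\ge\frac{\mu_j}{9}\ge\frac{\varepsilon}{36}\ \ (i\in K_j),\qquad
|P_{ij}|\le\frac{\mu_j}{7}\ \ (i\notin K_j),
\end{equation}
and some $i\in K_j$ has $|P_{ij}|\ge0.99\mu_j$. Moreover, $|P_{ij}|\ge\theta$ for $i\in N_j$, and $|P_{ij}|\le3\theta$ for $i\notin N_j$. Comparing these bounds with the row and column norms of $P$ gives:
\begin{itemize}
\item $|K_j|\le81P_{jj}/\mu_j^2\le\kappa:=328/\varepsilon$, and each $i$ lies in at most $(36/\varepsilon)^2$ sets $K_j$.
\item $|N_j|\le\theta^{-2}$, and each $i$ lies in at most $\theta^{-2}$ sets $N_j$. In particular, the jump in Line~\ref{l:sets} is not taken.
\end{itemize}
At least $\varepsilon m/2$ diagonal entries of $P$ are at least $\varepsilon/2$, so $|G|\ge\varepsilon m/2$.

Let $P^\circ$ arise from $P_{:,G}$ by setting the entries $(i,j)$ with $i\in N_j$ to zero. The deleted entries have absolute value at least $\theta$. Their absolute values thus sum to at most $1/\theta$ in each row and each column, which gives $\|P^\circ\|\le1+1/\theta\le2/\theta$. By \eqref{eq:hoef}, and by \eqref{eq:samp} applied to each row of $P^\circ$, it is typical that
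\begin{equation}\label{eq:rows}
\tfrac12\le c_i\le\tfrac32\qquad\text{and}\qquad
\|P^\circ_{i,R_0}\|\le\sqrt{8p+9\lambda^2\theta^2}\le4\lambda\theta\qquad\text{for all }i\in[m].
\end{equation}

\medskip\noindent\emph{Step 2: The inverse of $M$ is bounded.}
Fix $\pi$ and let $H=(P^\circ_{\pi(j),l})_{j,l\in G}$. Its diagonal is zero, its entries are at most $3\theta$ in absolute value, and its rows have norm at most one. Each row of $P^\circ$ occurs at most $(36/\varepsilon)^2$ times in $H$. Hence the columns of $H$ have norm at most $36/\varepsilon$, and $\|H\|\le72/(\varepsilon\theta)$.

Fix $L\subseteq G$. The sets $R_1=R_0\cap L$ and $R_2=R_0\setminus L$ are independent. Apply \eqref{eq:samp} to $H_{L,:}^\top$ and to each of its rows. With probability $1-O(m^{-14})$,
\[
\|H_{R_1,:}\|^2\le8p\|H\|^2+\lambda^2=O(\lambda^2),\qquad
\max_l\|H_{R_1,l}\|^2\le8p(36/\varepsilon)^2+9\lambda^2\theta^2=O(\lambda^2\theta^2).
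\]
Given such a set $R_1$, apply \eqref{eq:samp} to $H_{R_1,G\setminus L}$. Altogether, with probability $1-O(m^{-14})$,
\[
\|H_{R_1,R_2}\|^2=O(p\lambda^2+\lambda^4\theta^2)=O(a^2\varepsilon^2),
\]
and so $\|H_{R_1,R_2}\|\le\varepsilon/576$ for small $a$. In all cases, $\|H_{R_1,R_2}\|\le\sqrt m$.

Now let $L$ be a uniformly random subset of $G$. Every off-diagonal position lies in $L\times(G\setminus L)$ with probability $1/4$. By convexity, $\|H_{R_0,R_0}\|\le4\,\E_L\|H_{R_1,R_2}\|$, and therefore
\[
\E\big(\|H_{R_0,R_0}\|-\varepsilon/144\big)_+\le4\,\E\big(\|H_{R_1,R_2}\|-\varepsilon/576\big)_+=O(m^{-13}).
\]
By Markov's inequality and $\varepsilon\ge1/m$, it is typical that $\|H_{R_0,R_0}\|\le\varepsilon/72$.

For distinct $j,l\in R$, we have $\pi(j)\in N_j$ and hence $\pi(j)\notin N_l$. Thus $M=\diag(P_{\pi(j),j})+H_{R,R}$. By \eqref{eq:entries}, the singular values of $M$ are at least $\varepsilon/72$. With \eqref{eq:rows}, this gives
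\begin{equation}\label{eq:W}
\|W\|\le108/\varepsilon .
\end{equation}
In Steps~3--5, we assume \eqref{eq:rows} and \eqref{eq:W}.

\medskip\noindent\emph{Step 3: The rows of $F$.}
By construction, $F_{\pi(j),:}=c_{\pi(j)}e_j^\top$ for $j\in R$. Let $j\in R$ and $i\in N_j$. The index $i$ determines $j$, because the sets $N_j$ with $j\in R$ are disjoint. Put
\[
\rho_i=P_{ij}/P_{\pi(j),j},\qquad \varphi_i=P_{i,:}-\rho_iP_{\pi(j),:}.
\]
Then $|\rho_i|\le10$ by \eqref{eq:entries}, and
\[
F_{i,:}=\rho_ic_{\pi(j)}e_j^\top+(\varphi_i)_RW.
\]
The $j$th entry of $\varphi_i$ is zero. For $l\in R\setminus\{j\}$, its $l$th entry is $P^\circ_{il}-\rho_iP^\circ_{\pi(j),l}$. Hence $\|(\varphi_i)_R\|\le44\lambda\theta$. Write $\eta_i=\|(\varphi_i)_RW\|$ and $\nu_i=\|F_{i,R\setminus\{j\}}\|$. For small $a$, we obtain
\begin{equation}\label{eq:eta}
|F_{ij}-\rho_ic_{\pi(j)}|\le\eta_i,\qquad
\nu_i\le\eta_i\le\frac{44\cdot108\,a}{\lambda}\le\frac1{10\lambda}.
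\end{equation}
If $i$ lies in no set $N_j$ with $j\in R$, then $F_{i,:}=P^\circ_{i,R}W$. In this case we write $\nu_i=\|F_{i,:}\|$, and again $\nu_i\le1/(10\lambda)$.

\medskip\noindent\emph{Step 4: The test.}
Let $j\in R$ and $i\in K_j$. The variables $X_{ik}-F_{ij}$, indexed by $k$, are independent combinations of random signs. They are symmetric, with variance $\nu_i^2$ and fourth moment at most $3\nu_i^4$. By the Paley-Zygmund inequality, each is at least $\nu_i/2$ with probability at least $3/32$. Each is at most $-\nu_i/2$ with the same probability.

Since $(29/32)^{2\lambda^2}\le m^{-3}$, it is typical that, for every such $i$, each of these two outcomes occurs for some $k$. By \eqref{eq:hoef}, it is also typical that $|X_{ik}-F_{ij}|\le\lambda\nu_i$ for all $i$ and $k$. On these events,
\begin{equation}\label{eq:Y}
|F_{ij}|+\lambda\nu_i\le Y_i\le|F_{ij}|+3\lambda^2\nu_i .
\end{equation}

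\medskip\noindent\emph{Step 5: The candidate is feasible.}
Let $w=\sum_{j\in R'}\sigma_jF_{:,j}$, so that $z=c+w$ in Line~\ref{l:cand}. Both $c-\ones$ and $w$ lie in $\ker A$, so $Az=A\ones$. The signs $\sigma$ are independent of $F$ and $R'$. By \eqref{eq:hoef}, it is therefore typical that $|w_i|\le|F_{ij}|+\lambda\nu_i$ whenever $i\in N_j$ with $j\in R'$, and that $|w_i|\le\lambda\nu_i$ for all other $i$. We check that $|w_i|\le c_i$ in three cases.
\begin{itemize}
\item If $i$ lies in no $N_j$ with $j\in R'$, then $|w_i|\le1/10\le c_i$.
\item If $i\in K_j$ with $j\in R'$, then $|w_i|\le Y_i\le c_i$ by \eqref{eq:Y} and Line~\ref{l:test}.
\item If $i\in N_j\setminus K_j$ with $j\in R'$, choose $i_0\in K_j$ with $|P_{i_0j}|\ge0.99\mu_j$. We have $|F_{i_0j}|\le Y_{i_0}\le3/2$, so $|\rho_{i_0}|c_{\pi(j)}\le1.6$ by \eqref{eq:eta}. By \eqref{eq:entries}, $|\rho_i|c_{\pi(j)}\le1.6/(7\cdot0.99)<1/4$. Hence $|w_i|\le1/4+\eta_i+\lambda\nu_i<1/2\le c_i$.
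\end{itemize}
Thus $z\ge0$. Moreover, $z_{\pi(j)}=c_{\pi(j)}(1+\sigma_j)$ vanishes for each $j\in R'$ with $\sigma_j=-1$.

\medskip\noindent\emph{Step 6: Many directions pass the test.}
Probabilities in this step are conditional on $\widehat P$ only. Fix $j\in G$. For $i,k\in K_j$, define
\[
\varphi_{ik}=P_{i,:}-\frac{P_{ij}}{P_{kj}}P_{k,:},\qquad
\psi_{ik}=P_{i,:}-\Big|\frac{P_{ij}}{P_{kj}}\Big|P_{k,:},\qquad
\Delta_{ik}=c_i-\Big|\frac{P_{ij}}{P_{kj}}\Big|c_k .
\]
The variable $\Delta_{ik}$ is Gaussian with standard deviation $\|\psi_{ik}\|/(2\lambda)$. We claim that
\begin{equation}\label{eq:psi}
\|\psi_{ik}\|\ge\sqrt\varepsilon\,\|\varphi_{ik}\|/110.
\end{equation}
If $P_{ij}/P_{kj}>0$, the two vectors coincide. Otherwise, the $j$th entry of $\psi_{ik}$ is $2P_{ij}$. Since $\psi_{ik}=\psi_{ik}P$, this entry is at most $\|\psi_{ik}\|\sqrt{P_{jj}}$ in absolute value. Then \eqref{eq:entries} gives $\|\psi_{ik}\|\ge\sqrt{\mu_j}/5\ge\sqrt\varepsilon/10$, while $\|\varphi_{ik}\|\le11$. This proves \eqref{eq:psi}.

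Call $j$ \emph{good} if the following four conditions hold:
\begin{enumerate}
\item[(i)] $|\Delta_{ik}|\ge\|\psi_{ik}\|/(8\lambda\kappa^2)$ for all $i,k\in K_j$.
\item[(ii)] $\pi(j)$ minimizes $c_i/|P_{ij}|$ over $i\in K_j$.
\item[(iii)] $j\in R_0$.
\item[(iv)] $N_j\cap N_l=\emptyset$ for all $l\in R_0\setminus\{j\}$, and $\|(\varphi_{i,\pi(j)})_{R_0}\|^2\le4p\kappa\|\varphi_{i,\pi(j)}\|^2$ for all $i\in K_j$.
\end{enumerate}
The standard Gaussian density is below $1/2$, so each pair violates (i) with probability at most $1/(4\kappa^2)$. Thus (i) has probability at least $3/4$. Given $g$, condition (ii) has probability at least $1/\kappa$.

Now fix $g$ and $\pi$. Condition (iii) has probability $p$. Condition (iv) is independent of (iii), because the $j$th entry of $\varphi_{i,\pi(j)}$ is zero. At most $\theta^{-4}$ sets $N_l$ meet $N_j$, so the first part of (iv) fails with probability at most $p\theta^{-4}\le1/4$. By Markov's inequality and a union bound over $K_j$, the second part fails with probability at most $1/4$. Therefore
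\begin{equation}\label{eq:good}
\Pr[j\text{ is good}]\ge\frac{3p}{8\kappa}.
\end{equation}

Suppose that $j$ is good and that the typical events of Steps~1--4 occur. Then $j\in R$. Let $i\in K_j$, and note that $\varphi_i=\varphi_{i,\pi(j)}$. By (ii), $\Delta_{i,\pi(j)}\ge0$. By (i) and \eqref{eq:psi},
\[
c_i-|\rho_i|c_{\pi(j)}=\Delta_{i,\pi(j)}\ge\frac{\sqrt\varepsilon\,\|\varphi_i\|}{880\,\lambda\kappa^2}=\Omega\big(\varepsilon^{5/2}\lambda^{-1}\big)\|\varphi_i\|.
\]
On the other hand, \eqref{eq:Y}, \eqref{eq:eta}, \eqref{eq:W}, and (iv) give
\[
Y_i-|\rho_i|c_{\pi(j)}\le4\lambda^2\eta_i\le4\lambda^2\cdot\frac{108}{\varepsilon}\cdot2\sqrt{p\kappa}\,\|\varphi_i\|=O\big(a^2\varepsilon^{5/2}\lambda^{-2}\big)\|\varphi_i\|,
\]
where we used $\sqrt p=a^2\varepsilon^4/(2\lambda^4)$. For small $a$, it follows that $Y_i\le c_i$, also when $\varphi_i=0$. Hence $j\in R'$.

\medskip\noindent\emph{Step 7: The decrease of the excess.}
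Fix $a$ so that all requirements above are met. Let $\Gamma$ be the set of good $j$ with $\sigma_j=-1$. By \eqref{eq:good},
\[
\E|\Gamma|\ge\frac{\varepsilon m}{2}\cdot\frac{3p}{8\kappa}\cdot\frac12=\Omega\big(\varepsilon^{10}m/\log^4m\big).
\]
Suppose that all typical events occur and that $\Gamma\ne\emptyset$. By Steps~5 and~6, Line~\ref{l:check} accepts a vector $z$ with $z_{\pi(j)}=0$ for all $j\in\Gamma$. The columns of $F$ lie in $\ker A$, and $F_{\pi(j),:}=c_{\pi(j)}e_j^\top$. The coordinates $\pi(j)$, $j\in\Gamma$, are thus linearly independent functionals on $\ker A$. By \eqref{eq:exc}, the excess drops by at least $|\Gamma|$.

Since $|\Gamma|\le m$, the failure of a typical event costs at most $O(1/m)$ in expectation. The event on which we conditioned in Step~1 has probability at least $1/2$. The expected decrease is therefore at least $b_1\varepsilon^{10}m/\log^4m-b_2$, with absolute constants $b_1,b_2>0$. It is also at least one, by Property~1. The inequality $\max\{1,y-b_2\}\ge y/(1+b_2)$ completes the proof.
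\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spm}]
Property~1 follows from Proposition~\ref{prop:sp}, which also shows that the while loop terminates. By Definition~\ref{def:cca}, all convex-combination-agnostic properties are preserved.

We call an execution of the if block a \emph{cleanup}. Inserting a vertex raises the excess by at most one and does not lower the rank. Dropping a vertex lowers the rank by at most one and does not raise the excess. Initially and after each cleanup, the active set has $m_0$ elements and excess at most $\delta m_0/4$. At the end of every iteration, the number of changes since then is $u\le\delta m_0/4$. Hence
\[
\exc(\cS^{(t)})\le\delta m_0/2,\qquad \rank(\cS^{(t)})\ge(1-\delta/2)m_0\ge m_0/2.
\]
This proves Property~2. In particular, all sets handled have at most $2d+1$ elements. Every call to \SP{} has $\varepsilon>\delta/4$, so Property~4 follows from Proposition~\ref{prop:sp}.

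For Property~3, initialization costs $O(n)$ and bookkeeping costs $O(d+n_v)$ per iteration. At the start of a cleanup, $|\cS|\le m_0+u\le5u/\delta$. By Lemma~\ref{lem:cg}, its first computation of the excess costs $O(|\cS|^2n_v)=O(u\,d\,n_v/\delta)$. The \CCU s insert at most $T$ vertices and drop at most $T$ vertices, so these computations cost $O(T\,d\,n_v/\delta)$ in total.

We charge every other computation of the excess to the preceding call to \SP. Each call uses fresh randomness, so Proposition~\ref{prop:sp} applies conditionally on the history. The cost of a call is therefore
\[
O(m^2n_v\,\varepsilon^{-2}\log^3m)\le O\big(d\,n_v\,\delta^{-12}\log^7(2d)\big)\cdot\E[\text{decrease of the excess}\mid\text{history}].
\]
The excess starts at zero and rises by at most one per iteration. Thus there are at most $T$ calls, and their decreases sum to at most $T$. Summing over the calls and taking expectations proves Property~3.
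\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $Z=(n+1)(n_v+1)$ and $b=\lceil\sqrt Z\rceil\le n+1$. We show that overhead and workspace are $\tO(nb)$.

\medskip\noindent\emph{The pivot rule.}
We maintain an invertible matrix $Q$ of order $n+1$ whose columns include $\bar s$ for all active vertices $s$. The other columns are called \emph{idle}. Initially, $Q=(e_1,\dots,e_n,\bar x^{(0)})$. When the weight of a vertex becomes zero, its column becomes idle and is left unchanged. When a \CCU{} adds a vertex $v$, we first mark the columns of dropped vertices as idle and then compute $r=Q^{-1}\bar v$.
\begin{itemize}
\item If $r_k\ne0$ for some idle column $k$, we keep the weights.
\item Otherwise, $\bar v=\sum_ir_i\bar s_i$, where $i$ ranges over the active columns, and the last coordinate gives $\sum_ir_i=1$. Let $k$ attain $\gamma=\min\{\beta_{s_i}/r_i:r_i>0\}$. We set $\alpha_{s_i}=\beta_{s_i}-\gamma r_i$ and $\alpha_v=\beta_v+\gamma$. These weights are nonnegative, describe the same point, and have $\alpha_{s_k}=0$.
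\end{itemize}
In both cases, we replace column $k$ by $\bar v$. This multiplies $Q$ on the right by a matrix $E$, namely the identity with its $k$th column replaced by $r$. Since $r_k\ne0$, the matrix $E$ is invertible, and $E^{-1}$ can be applied with $O(n)$ operations \citep{doh}. Hence the active set stays affinely independent, and $Q$ always has at most $Z$ nonzero entries.

\medskip\noindent\emph{A solver for fixed $Q$.}
Pad $Q$ with an identity block so that its order is $hb\le2(n+1)$ for an integer $h$. Let $U\in\R^{hb\times b}$ consist of $h$ stacked identity matrices, and let $D=\diag(d_1I_b,\dots,d_hI_b)$. We use two results from \citet[Theorem~2.1 and Appendix~A]{eggsv}.
\begin{enumerate}
\item[(a)] Suppose that the leading minors of orders $b,2b,\dots,hb$ of a matrix $B_0$ of order $hb$ are nonzero, and let $B=DB_0D$. Then the determinant of $\mathcal K=(U,BU,\dots,B^{h-1}U)$ is a nonzero polynomial in $d_1,\dots,d_h$.
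\item[(b)] The inverse of an invertible block Hankel matrix with $h\times h$ blocks of order $b$ is a difference of two products of a block Hankel and a block Toeplitz matrix. These four factors can be computed with $\tO(hb^3)$ operations.
\end{enumerate}
The computation in (b) is a divide-and-conquer recursion on matrix polynomials of order $O(b)$ and degree $O(h)$, and it uses $\tO(hb^2)$ words. With fast polynomial multiplication, the factors are applied to a vector in $\tO(hb^2)$ operations.

Take $B_0=Q^\top Q$, which is positive definite, and Gaussian $d_1,\dots,d_h$. Almost surely, $D$ and $\mathcal K$ are invertible. The matrix $\mathcal H=\mathcal K^\top B\mathcal K$ is block Hankel with blocks $U^\top B^iU$, $1\le i<2h$, and
\[
Q^{-1}=D\,\mathcal K\,\mathcal H^{-1}\mathcal K^\top D\,Q^\top .
\]
Computing the blocks takes $O(hbZ)$ operations and $O(hb^2)$ words. Together with (b), preprocessing thus costs $\tO(nb^2)$. Products with $\mathcal K^\top$ and, by Horner's rule, with $\mathcal K$ cost $O(hZ)=O(nb)$. Each system with matrix $Q$ is then solved with $\tO(nb)$ operations.

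\medskip\noindent\emph{Rebuilding the solver.}
Divide the column replacements into epochs of length $b$. At the start of an epoch, copy $Q$ and spread the preprocessing of the copy evenly over the $b$ replacements of that epoch. Use the resulting solver throughout the next epoch. The first epoch uses the initial matrix, for which systems are solved directly in $O(n)$ operations.

The current matrix always equals the matrix of the solver in use times at most $2b$ factors $E$, which we store. Computing $r$ therefore costs $\tO(nb)$, and so does each share of the preprocessing. The two solvers and the stored factors occupy $\tO(nb)$ words.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
After scaling, the columns $v_1,\dots,v_n$ of the given matrix have norm one and are vertices of the ball. The set $\mathcal B=\{v_1,\dots,v_n,-v_1\}$ is affinely independent, because the linear functional that equals $1$ on all $v_j$ equals $-1$ at $-v_1$. Our \CA{} first builds the active set $\mathcal B$ in $n$ iterations. Representations over an affinely independent set are unique, so the meta algorithm cannot change them.

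Let $i\in[n]$. If $e_i\in\mathcal B$, the $i$th column of the inverse is known. Otherwise, the \CA{} moves to $\cT=\mathcal B\cup\{e_i\}$ with weights $\beta$ drawn uniformly from the simplex. The affine dependencies of $\cT$ form a line, spanned by a vector $y$ with $y_{e_i}\ne0$. The returned weights $\alpha$, extended by zeros, have a zero entry. Hence $\alpha-\beta$ is a nonzero multiple of $y$. From it, we read off $e_i$ as a linear combination of $v_1,\dots,v_n$ with $O(n)$ operations. This is the $i$th column of the inverse.

Two zero entries of $\alpha$ would force $\beta_s/y_s=\beta_{s'}/y_{s'}$ for distinct $s,s'$ in the support of $y$, which has probability zero. So exactly one vertex is removed, and one further \CCU{} restores the active set $\mathcal B$. In total, we use at most $3n$ iterations and $O(n^2)$ further operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:face}]
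Since $\cC^*$ is a face, $x^{(t)}\in\cC^*$ implies $\cS^{(t)}\subseteq\cC^*$ and hence $\rank(\cS^{(t)})\le d^*$. The size bound follows from Theorem~\ref{thm:spm}.

After iteration $t_0$, all sets handled have at most $2d^*+1$ elements. The excess at $t_0$ is at most $d^*$, and the later \CCU s make $O(T-t_0+d^*)$ changes to the active set. The first computation of the excess after $t_0$ costs $O((d^*)^2n_v)$. All other costs are bounded as in the proof of Theorem~\ref{thm:spm}, with $d^*$ in place of $d$ and $T-t_0+d^*$ in place of $T$.
\end{proof}

\section{Algorithmic aspects}\label{sec:aspects}

\SPM{} accesses the vertices only through products with $A$ and $A^\top$. These amount to forming a linear combination of the active vertices and evaluating a linear functional on each of them. The term $mn_v$ in Proposition~\ref{prop:sp} can therefore be replaced by the cost of these two products, which also covers dense vertices that admit fast transforms. For unstructured dense vertices, reading a full active set already takes $\Theta(n^2)$ operations, and \SPM{} with the conjugate gradient method offers no gain over \IRR.

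Our guarantees are asymptotic and assume exact arithmetic. The conjugate gradient method loses its finite termination in floating-point arithmetic, and we make no claim about bit complexity or numerical stability. The constant $a$ and the powers of $1/\delta$ and $\log d$ were chosen to keep the analysis short, and they are far too conservative for an implementation. We have not tested \SP{} numerically.

\end{document}
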